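# Learning particle swarming models from noisy positions: minimax rates and turning points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for learning the interaction law of a swarm assumes that the particle states are known exactly, whereas tracking devices record only positions, with error. We study a second-order swarming model with an unknown radial kernel of smoothness $s$, unknown friction parameters and an unknown initial distribution. The data are $M$ trajectories, each observed at $L$ times through positions with Gaussian noise of fixed size. Although the force is two derivatives away from the data, we show that the inverse problem loses only half a derivative. When $M\asymp L^\beta$ with $\frac1{2s+1}<\beta<s$, the minimax $L^2$ rate for the kernel is $(ML)^{-s/(2s+2)}$, with no logarithmic factor and no coercivity assumption. Both endpoints of this range are sharp. For $s\le\beta\le 2s-2$ the risk stalls at $L^{-s/2+o(1)}$, and for fixed $L$ no polynomial rate in $M$ is possible. The information comes from turning points of the pairwise distances, where the dynamics measures an Abel transform of the kernel. For escaping swarms without turning points, we prove that no estimator beats the two-derivative rate $(ML)^{-s/(2s+5)}$.

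## 1 Introduction

Flocks, mills and rings are commonly modelled by Newton's equations for $N$ particles in $\mathbb R^d$:

$$
\ddot x_i=F(x_i,\dot x_i,\alpha)+\frac1N\sum_{j=1}^N\phi(|x_j-x_i|)(x_j-x_i),\qquad i=1,\dots,N. \tag{1}
$$

Here $F$ describes self-propulsion and friction, $\alpha$ is a finite-dimensional parameter, and $\phi$ is the interaction kernel. Feng, Kulick, Ren and Tang [1] proposed a Gaussian process method for learning $\theta=(\alpha,\phi)$ from trajectories. In their observation model, positions and velocities are exact and the noise is added to the accelerations. They remark that in practice the derivatives can be approximated from positions.

We ask how accurately (1) can be learned from measured positions. With $X=(x_1,\dots,x_N)$, our data are

$$
Y^{(m,l)}=X^{(m)}(t_l)+\sigma\xi^{(m,l)},\qquad t_l=\frac{(l-1)T}{L-1},\quad m\le M,\ l\le L. \tag{2}
$$

The initial states $z_m=(X^{(m)}(0),\dot X^{(m)}(0))$ are unobserved and i.i.d. with an unknown density $\mu$. The $\xi^{(m,l)}$ are i.i.d. standard Gaussian vectors, independent of the $z_m$. The constants $T,\sigma>0$ are fixed and known.

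This problem has three difficulties. First, the force is a second derivative of what is observed. The second derivative of a $C^{s+2}$ curve can be estimated from $n$ noisy values only at the rate $n^{-s/(2s+5)}$ [12]. Second, the argument of $\phi$ is itself noisy, and Gaussian errors in variables typically give logarithmic rates [14]. Third, each trajectory brings $2dN$ new unknowns, which is the incidental parameter problem of Neyman and Scott [13].

### 1.1 Summary/overview of the proposed algorithm and results

Let $I\subset(0,\infty)$ be a compact interval of positive length, and define

$$
\mathcal R(M,L)=\inf_{\hat\phi}\ \sup_{\alpha,\phi,\mu}\ \big(\mathbb E\|\hat\phi-\phi\|^2_{L^2(I)}\big)^{1/2}.
$$

The supremum is over the classes in Assumptions 2 and 3 below. They cover the model of D'Orsogna et al. [2] with a $C^s$ force and independent initial positions and velocities.

**Theorem 1.** *Let $d\ge2$, $N\ge2$ and $s\ge3$ be integers, let Assumptions 2 and 3 hold, and fix $\eta\in(0,\frac12)$. The following hold for all $M,L\ge2$.*

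*(i) Put $h=(ML)^{-\frac1{2s+2}}+\frac{\log M}{M}+L^{-\frac12+\eta}$. There is an estimator such that, uniformly in $(\alpha,\phi,\mu)$,*
$$
\mathbb E\|\hat\phi-\phi\|^2_{L^2(I)}\le Ch^{2s},\qquad \mathbb E|\hat\alpha-\alpha|^2\le Ch^{2s+1}.
$$

*(ii) Conversely,*
$$
\mathcal R(M,L)\ge c\Big[(ML)^{-\frac1{2s+2}}+(M^4L)^{-\frac1{2s+5}}+\min\big\{L^{-\frac12-\eta},(ML)^{-\frac1{4s-2}}\big\}\Big]^s.
$$

*(iii) For each fixed $L$ there is $c_L>0$ such that $\mathcal R(M,L)\ge c_L(\log M)^{-s(dNL+1)}$.*

For $M\asymp L^\beta$ and $L\to\infty$, comparing exponents gives the following.

| Range of $\beta$ | Minimax risk $\mathcal R(M,L)$ |
|---|---|
| $\beta<\frac1{2s+1}$ | polynomially larger than $(ML)^{-s/(2s+2)}$ |
| $\frac1{2s+1}<\beta<s$ | of exact order $(ML)^{-s/(2s+2)}$ |
| $s\le\beta\le2s-2$ | $L^{-s/2+o(1)}$ |
| $\beta>2s-2$ | polynomially larger than $(ML)^{-s/(2s+2)}$ |

**Why half a derivative.** Add to the force a unit oscillation of wavelength $h$. A pair whose distance crosses the oscillation at positive speed is displaced by about $h^2$. A pair whose distance turns around stays within one wavelength for a time $\sqrt h$. It receives an impulse of order $\sqrt h$, which remains visible in later frames.

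**The algorithm.** We first fit a straight line to each trajectory on a short, fixed time window. Under (1), the residual of this fit is a function of the fitted line, and that function is determined by $\theta$. We then correct the least squares criterion for the noise in the fitted line. Finally, we minimize the corrected criterion over a finite set of smooth models. No acceleration is ever estimated.

### 1.2 Literature review and the novelty of this work

**Existing work.** Nonparametric rates for interaction kernels in deterministic systems were obtained in [3, 4, 5] and [1]. Wang, Seroussi and Lu [6] proved the sharp rate $M^{-s/(2s+1)}$ in a static regression model. These theorems assume exact states and rely on a coercivity condition. Position noise is examined numerically in [4].

Weak-form regression [7] avoids differentiating noisy data. Inoue and Kalise [8] recently proved error bounds for it with noisy positions, for first-order stochastic systems and a fixed finite dictionary. Their bound on the squared error contains the noise variance as an additive term, so it does not give consistency at a fixed noise level.

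For general first-order ODEs, Schötz [9] and Schötz and Siebel [10] obtain minimax rates with a loss of one full derivative. Henneuse [11] treats random initial values by derivative estimation. To our knowledge, no minimax rate was known for (1)–(2).

**Novelty.** Our contributions are:

- the exact rate, the range of $(M,L)$ in which it holds, and the plateau beyond that range;
- a nonlinear stability estimate with a loss of half a derivative, which isolates one pair inside a fully interacting swarm and replaces the coercivity assumption;
- a nonparametric bias correction that removes the effect of the unknown initial states up to the optimal exponent $\beta=s$.

Several ingredients are classical. The use of Abel inversion at turning points goes back to inverse problems for oscillation periods and two-body scattering [15, §§12, 18]. Proposition 6 is an analogue, along a nonlinear flow, of the velocity averaging lemma [16]. The correction is a truncated form of the corrected score of Stefanski [17] and Nakamura [18]. We also use Mendelson's small-ball argument [19] and, for Theorem 1(iii), Mandache's entropy argument [20].

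### 1.3 Outline and organization of the paper

Section 2 constructs the estimator. Section 3 proves Theorem 1. Section 4 applies it to milling dynamics and shows that turning points are needed. Two longer proofs are in Appendix A, and auxiliary results are in Appendix B.

### 1.4 Notation and preliminaries

**Notation.** A state is $z=(X,V)\in\mathbb R^{2dN}$, and $B_R$ is the closed ball of radius $R$ about the origin. We write (1) as $\dot Z=\mathbf f_\theta(Z)$, with flow $Z_\theta(t,z)=(X_\theta,V_\theta)(t,z)$. The true parameter is $\theta_*$, and a subscript $*$ refers to it. The potential of $\phi$ is $\Phi(r)=\int_0^r\phi(r')r'\,dr'$. For $j\ge2$ put

$$
r_j=|x_j-x_1|,\qquad e_j=(x_j-x_1)/r_j,\qquad \dot r_j=e_j\cdot(v_j-v_1).
$$

A *turning state at distance $r$* is a state with $r_2=r$ and $\dot r_2=0$. Let $\mathcal K_S$ be the set of kernels for which $G_\phi(x)=\phi(|x|)x$ satisfies $\|G_\phi\|_{C^s(\mathbb R^d)}\le S$.

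**Assumption 2.** We have $\phi_*\in\mathcal K_S$ for some $S>0$, and $\alpha_*$ lies in a compact set $\mathcal A$. The function $F$ is $C^\infty$ in all its arguments, and $v\cdot F(x,v,\alpha)\le C(1+|x|^2+|v|^2)$ for $\alpha\in\mathcal A$. For each ball $B\subset\mathbb R^{2d}$ there is $c_B>0$ with
$$
\|F(\cdot,\alpha)-F(\cdot,\alpha')\|_{L^2(B)}\ge c_B|\alpha-\alpha'|,\qquad \alpha,\alpha'\in\mathcal A.
$$

**Assumption 3.** The density $\mu$ is supported in $B_R$, is at most $p_+$, and is at least $p_->0$ on a given open set $U$. For every $r\in I$, the set $U$ contains a turning state at distance $r$. At least one $C^\infty$ density satisfies these conditions.

Constants $c,C>0$ may depend on $d,N,s,T,\sigma,\eta,I$ and the fixed objects in the two assumptions. They never depend on $M,L,h$ or on the unknown $(\theta_*,\mu)$.

**Preliminaries on the flow.** Fix a radial $\varpi\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,s$. Put $\varpi_h=h^{-d}\varpi(\cdot/h)$ and $\Theta=\mathcal A\times\mathcal K_{S\|\varpi\|_{L^1}}$. Grönwall's inequality gives the following, uniformly over $\theta\in\Theta$, $z\in B_{R+2}$ and $t\in[0,T]$:

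- solutions are bounded, so all pairwise distances are at most some $R_1$;
- $Z_\theta(t,\cdot)$ is bi-Lipschitz and bounded in $C^s$;
- $X_\theta(\cdot,z)$ is bounded in $C^{s+2}$.

## 2 Bias-corrected algorithm for second-order systems with external forces

**Localization.** Choose a compact set $\mathcal Z\subset U$ of turning states with all $r_j>0$, containing one at each distance in $I$. To obtain it, perturb $x_3,\dots,x_N$ in each given turning state, move $x_2$ along a short radial segment, and keep finitely many such segments.

Let $U_k$ be the open $k\varrho$-neighbourhood of $\mathcal Z$, where $\varrho\in(0,1)$ is so small that $U_4\subset U$. Fix $\chi\in C_c^\infty(U_3)$ with $0\le\chi\le1$ and $\chi=1$ on $U_2$.

**Fitting a line.** We use the $n$ frames with $t_l\le T_0$, where $T_0\le\min\{T,1\}$ is fixed in Lemma 4. Let $H=(\mathbb R^{dN})^n$ with norm $\|y\|^2=n^{-1}\sum_l|y_l|^2$, and identify a path with its vector of sampled values. Let $\Lambda:H\to\mathbb R^{2dN}$ return the intercept and slope of the least squares line. Let $\Pi$ be the orthogonal projection onto $\ker\Lambda$. Define

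$$
\lambda_\theta(z)=\Lambda X_\theta(\cdot,z),\qquad g_\theta(p)=\Pi X_\theta(\cdot,\lambda_\theta^{-1}(p)).
$$

**Lemma 4.** *There are $T_0$ and $L_0$ such that the following hold for $L\ge L_0$ and $\theta\in\Theta$. The map $\lambda_\theta$ is bi-Lipschitz on $B_{R+2}$, moves points by at most $\varrho/2$, and has an image containing $B_{R+1}$. The map $g_\theta:B_{R+1}\to H$ is bounded and Lipschitz, uniformly in $\theta$ and $L$.*

*Proof.* When the mesh is at most $T_0/4$, the sampled times have variance at least $cT_0^2$, so $\|\Lambda\|\le C/T_0$. Also $X_\theta(t,z)=X+tV+O(t^2)$ in $C^1(B_{R+2})$. Hence $\|\lambda_\theta-\mathrm{id}\|_{C^1}\le CT_0$, with $C$ independent of $T_0$. Choose $T_0$ so that $CT_0\le\varrho/2$, and apply the contraction principle. ∎

Put $Y^{(m)}=(Y^{(m,l)})_{l\le n}$, $p_m=\lambda_*(z_m)$, $\Sigma=\Lambda\Lambda^*$ and $\epsilon=\sigma/\sqrt n\asymp L^{-1/2}$. Then

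$$
P_m:=\Lambda Y^{(m)}=p_m+\epsilon\Sigma^{1/2}\gamma_m,\qquad Q_m:=\Pi Y^{(m)}=g_*(p_m)+\epsilon\,\Xi_m. \tag{3}
$$

Here $\gamma_m$ and $\Xi_m$ are standard Gaussian vectors in $\mathbb R^{2dN}$ and $\Pi H$. Since $\Lambda\Pi=0$, the variables $p_m,\gamma_m,\Xi_m$ are independent. We have $\|\Sigma\|\le C$. The density of $p_m$ is at most $C$ everywhere and at least $c$ on $\operatorname{supp}\chi$.

**The candidate models.** We discretize the potential, which has one more derivative than the kernel.

**Lemma 5.** *For $0<h\le1$ there is a finite set $\Theta_h\subset\Theta$ with $\log|\Theta_h|\le C/h$ and the following properties.*

*(a) For $\theta\in\Theta_h$ and $j\ge1$, we have $\|\nabla^jg_\theta\|_\infty\le C_jh^{1-j}$.*

*(b) For every $\theta_*\in\mathcal A\times\mathcal K_S$ there is $\theta_\circ\in\Theta_h$ with*
$$
|\Phi_\circ-\Phi_*|+h|\Phi_\circ'-\Phi_*'|+|\alpha_\circ-\alpha_*|\le Ch^{s+1}\quad\text{on }[0,R_1].
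$$

The proof is in Appendix A.

**The corrected criterion.** Fix an integer $q\ge(s+1)/(2\eta)$ and let

$$
\mathcal D=\sum_{j=0}^{q-1}\frac1{j!}\Big(-\frac{\epsilon^2}2\operatorname{tr}(\Sigma\nabla^2)\Big)^j.
$$

This operator approximately inverts the Gaussian smoothing of $p_m$ in (3); see Lemma 15. The estimator is

$$
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_h}\sum_{m=1}^M\Gamma_m(\theta),\qquad
\Gamma_m(\theta)=\mathcal D\big[\chi(\cdot)^2\|Q_m-g_\theta(\cdot)\|^2\big](P_m). \tag{4}
$$

Functions containing a factor $\chi$ are extended by zero.

## 3 Error analysis

### 3.1 Learning as a statistical inverse problem

We first show that the map from kernels to trajectories smooths by half a derivative in mean square. A force perturbation of size $b$ and wavelength $h$ moves trajectories by at most $Cb\sqrt h$.

**Proposition 6.** *Let $\theta,\tilde\theta\in\Theta$ and $0<h\le1$. Suppose that $|\Phi-\tilde\Phi|+h|\Phi'-\tilde\Phi'|+|\alpha-\tilde\alpha|\le bh$ on $[0,R_1]$. Then $\Delta=Z_\theta-Z_{\tilde\theta}$ satisfies*
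$$
\int_{B_R}|\Delta(t,z)-\Delta(t',z)|^2dz\le Cb^2h\,|t-t'|,\qquad t,t'\in[0,T].
$$

*Proof.* Put $\mathcal U(X)=N^{-1}\sum_{i<j}(\Phi-\tilde\Phi)(|x_i-x_j|)$. Then $\dot\Delta=\mathbf A\Delta+\mathbf b$, where
$$
\mathbf A=\int_0^1\nabla\mathbf f_\theta(Z_{\tilde\theta}+x\Delta)\,dx,\qquad
\mathbf b=\big(0,-\nabla\mathcal U(X_{\tilde\theta})\big)+O(|\alpha-\tilde\alpha|).
$$
If $\mathbf U$ is the fundamental matrix of $\mathbf A$, then
$$
\Delta(t)=\mathbf U(t)\int_0^t\mathbf U(t')^{-1}\mathbf b(t')\,dt'. \tag{5}
$$
Since $s\ge3$, the matrices $\mathbf U^{\pm1}$ are bounded in $C^2$ as functions of $z$. They are also Lipschitz in $t$. It therefore suffices to prove
$$
\int_{B_R}\Big|\int_Ja(t,z)\,\partial_k\mathcal U(X_{\tilde\theta}(t,z))\,dt\Big|^2dz\le Cb^2h|J| \tag{6}
$$
for each coordinate $k$, each $a$ bounded in $C^2_z$, and each interval $J$ shorter than a small constant.

Majorize the indicator of $B_R$ by a smooth cutoff supported in $B_{R+1}$, and expand the square. Let $\mathcal I(t_1,t_2)$ be the resulting $z$-integral at times $t_1<t_2$, and put $\tau=t_2-t_1$. Clearly $|\mathcal I|\le Cb^2$. The map
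$$
z\mapsto(X,\bar V)=\Big(X_{\tilde\theta}(t_1,z),\ \frac1\tau\int_{t_1}^{t_2}V_{\tilde\theta}(t,z)\,dt\Big)
$$
is bounded in $C^3$ and is within $C\tau$ of $Z_{\tilde\theta}(t_1,\cdot)$ in $C^1$. For short $J$ it is therefore uniformly bi-Lipschitz. In these variables,
$$
\mathcal I=\int \tilde a(X,\bar V)\,\partial_k\mathcal U(X)\,\partial_k\mathcal U(X+\tau\bar V)\,dX\,d\bar V,
$$
where $\tilde a$ has bounded support and $\|\tilde a\|_{C^2}\le C$. Now
$$
\partial_k\mathcal U(X)\,\partial_k\mathcal U(X+\tau\bar V)=\tau^{-1}\partial_{\bar V_k}\big(\partial_{X_k}-\tau^{-1}\partial_{\bar V_k}\big)\big[\mathcal U(X)\,\mathcal U(X+\tau\bar V)\big].
$$
Two integrations by parts give $|\mathcal I|\le Cb^2h^2/\tau^2$. Since $\int_0^\infty\min\{1,h^2/\tau^2\}\,d\tau=2h$, we obtain (6). ∎

### 3.2 Recoverability: coercivity at turning points

We next show that no more than half a derivative is lost. The distance from a true trajectory to the solutions of a candidate model, and its empirical mean square, are

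$$
E_\theta(z)=\inf_{z'\in B_{R+2}}\|X_\theta(\cdot,z')-X_*(\cdot,z)\|_{L^2(0,T_0)},\qquad
\mathcal E_M(\theta)=\frac1M\sum_{m:\,z_m\in U_1}E_\theta(z_m)^2.
$$

**Theorem 7 (Coercivity).** *There are $C_0\ge1$ and $h_0\in(0,1]$ such that the following holds when $C_0\log M/M\le h\le h_0$. With probability at least $1-CM^{-2s-1}$, every $\theta\in\Theta_h$ satisfies*
$$
h\|\phi-\phi_*\|^2_{L^2(I)}+|\alpha-\alpha_*|^2\le C\big(\mathcal E_M(\theta)+h^{2s+1}\big).
$$

To prove this we need four lemmas. Put $\psi=\Phi'-\Phi_*'$, which is bounded in $C^s$. The difference of the two forces on particle 1 is
$$
\operatorname{Res}(z)=F(x_1,v_1,\alpha)-F(x_1,v_1,\alpha_*)+\frac1N\sum_{j\ge2}\psi(r_j)e_j.
$$

**Lemma 8.** *For $\theta\in\Theta$, $z\in U_1$ and $W\in C_c^2((0,T_0);\mathbb R^d)$,*
$$
\Big|\int W(t)\cdot\operatorname{Res}(Z_*(t,z))\,dt\Big|\le C\|W\|_{C^2}E_\theta(z).
$$

*Proof.* Let $y=X_\theta(\cdot,z')-X_*(\cdot,z)$. The mean value formula for $\mathbf f_\theta$ gives $\ddot y_1=\operatorname{Res}(Z_*)+A(t)y+B(t)\dot y$, with $A$, $B$ and $\dot B$ bounded. Multiply by $W$, integrate by parts until no derivative falls on $y$, and take the infimum over $z'$. ∎

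Fix $r_0\in I$. Below, $\ddot r_2$ is computed along the true flow, and constants are uniform in $r_0$.

**Lemma 9.** *There are states $z^a,z^b$ within $\varrho/2$ of $\mathcal Z$, with the same positions, $r_2=r_0$ and all $r_j\ge c$, such that:*

- *at $z^a$, $|\dot r_j|\ge c$ for all $j\ge2$;*
- *at $z^b$, $\dot r_2=0$, $|\ddot r_2|\ge c$, and $|\dot r_j|\ge c$ for all $j\ge3$.*

*Proof.* Start from a state of $\mathcal Z$ at distance $r_0$. At any turning state with these positions,
$$
\ddot r_2=\frac{|v_2-v_1|^2}{r_0}+e_2\cdot\big(F(x_2,v_2,\alpha_*)-F(x_1,v_1,\alpha_*)\big)+(\text{a function of }X).
$$
Let $\varrho'=\varrho/(4N)$ and take a unit vector $e\perp e_2$. Add either $0$ or $\varrho'e$ to each of $v_1$ and $v_2$. This gives four turning states. The mixed second difference of $\ddot r_2$ over them is $-2\varrho'^2/r_0$, because only the first term depends on both velocities. So one of them has $|\ddot r_2|\ge\varrho'^2/(2r_0)$.

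For $j\ge3$, add $\pm\varrho'e_j$ to $v_j$ so that $|\dot r_j|\ge\varrho'$. This does not change $\ddot r_2$, and it gives $z^b$. Adding $\varrho'e_2$ to $v_2$ then gives $z^a$. ∎

Near $z^a$ we use the coordinates $x_1$, $V$ and $(r_j,e_j)_{j\ge2}$. Let $\mathcal Q$ be a product neighbourhood of $z^a$ made of open balls, open intervals $J_j$ and spherical caps. Their common radius is a constant, chosen so small that $\mathcal Q$ lies within $\varrho/4$ of $z^a$ and $r_j,|\dot r_j|\ge c$ on $\mathcal Q$. The low-frequency part of the error is measured by

$$
\mathcal N_\theta=|\alpha-\alpha_*|+\max_{j\ge2}\ \sup\Big\{\int\varphi\psi\,dr:\ \varphi\in C_c^2(J_j),\ \|\varphi\|_{C^2}\le1\Big\}.
$$

**Lemma 10.** *For every $\theta\in\Theta$, the set $\{z\in U_1:E_\theta(z)\ge c\,\mathcal N_\theta\}$ has volume at least $c$.*

*Proof.* Choose a small constant $T_1\le T_0$ with two properties. First, $Z_*(t,U_1)\supset\mathcal Q$ for $t\le T_1$. Second, a trajectory that meets $\mathcal Q$ during $[0,T_1]$ has $r_j,|\dot r_j|\ge c$ throughout that interval.

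Fix $b\in C_c^\infty(0,T_1)$ with integral one. For $\zeta\in C_c^2(\mathcal Q;\mathbb R^d)$ put
$$
W_z(t)=b(t)\,\zeta(Z_*(t,z))\det\nabla_zZ_*(t,z).
$$
By Liouville's formula, $\|W_z\|_{C^2}\le C\|\zeta\|_{C^2}$. A change of variables gives
$$
\int_{\mathcal Q}\zeta\cdot\operatorname{Res}=\int_{U_1}\int W_z(t)\cdot\operatorname{Res}(Z_*(t,z))\,dt\,dz.
$$
By Lemma 8, the inner integral is at most $C\|\zeta\|_{C^2}E_\theta(z)$ in absolute value.

It is also at most $C\|\zeta\|_{C^2}\mathcal N_\theta$. Indeed, the friction term is $O(|\alpha-\alpha_*|)$. In the $j$th interaction term, the substitution $r=r_j(t)$ produces the test function $W_z\cdot e_j/|\dot r_j|\in C_c^2(J_j)$, whose norm is at most $C\|\zeta\|_{C^2}$. Hence
$$
\Big|\int_{\mathcal Q}\zeta\cdot\operatorname{Res}\Big|\le C\|\zeta\|_{C^2}\,\mathcal M,\qquad \mathcal M:=\int_{U_1}\min\{E_\theta(z),\mathcal N_\theta\}\,dz. \tag{7}
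$$

We now choose $\zeta$. Let $b_1$ be a smooth probability density on the $j$th cap, with mean $\bar e$. Since $d\ge2$, a suitable multiple $\mathbf a$ of $b_1(e)(e-\bar e)$ satisfies $\int\mathbf a\,de=0$ and $\int\mathbf a\cdot e\,de=1$. Take
$$
\zeta=\varphi(r_j)\,r_j^{1-d}\,\mathbf a(e_j)\,b_2,
$$
where $b_2$ is a normalized bump in the remaining coordinates. Only the $j$th term of $\operatorname{Res}$ depends on $e_j$, so all the others integrate to zero. Thus $\int\zeta\cdot\operatorname{Res}=N^{-1}\int\varphi\psi$, and (7) bounds the maximum in $\mathcal N_\theta$ by $C\mathcal M$.

If $\alpha\ne\alpha_*$, take next
$$
\zeta=b_3(z)\,\frac{F(x_1,v_1,\alpha)-F(x_1,v_1,\alpha_*)}{|\alpha-\alpha_*|},
$$
where $b_3\in C_c^\infty(\mathcal Q)$ is nonnegative and equals one on a ball of radius $c$. Then $\|\zeta\|_{C^2}\le C$. By Assumption 2, the friction term contributes at least $c|\alpha-\alpha_*|$. The constant is uniform because every ball of radius $c$ in a bounded region contains one of finitely many fixed balls. By the previous paragraph, the interaction terms contribute at most $C\mathcal M$.

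We conclude that $\mathcal N_\theta\le C\mathcal M$. For any $c'>0$ this gives
$$
\mathcal N_\theta\le C\mathcal N_\theta\big(c'|U_1|+|\{z\in U_1:E_\theta\ge c'\mathcal N_\theta\}|\big).
$$
Taking $c'$ small proves the lemma. ∎

The next lemma extracts an exact Abel transform from the nonlinear dynamics.

**Lemma 11.** *There is a constant $\ell\in(0,\min I/8)$ with the following property. Put $J=[r_0-3\ell,r_0+3\ell]$. There are a sign $\iota$, a set $\Omega\subset U_1$ and a map $\rho:\Omega\to J$, all independent of $\theta$, such that $|\rho^{-1}(J')|\ge c|J'|$ for every interval $J'\subset J$, and*
$$
\Big|\int\vartheta(u)\,\psi(\rho(z)+\iota u^2)\,du\Big|\le C\|\vartheta\|_{C^2}\big(E_\theta(z)+\mathcal N_\theta\big) \tag{8}
$$
*for all $\theta\in\Theta$, $z\in\Omega$ and $\vartheta\in C_c^2(-2\sqrt\ell,2\sqrt\ell)$.*

*Proof.* Let $\iota$ be the sign of $\ddot r_2$ at $z^b$. Choose a ball $\mathcal B\subset U_1$ of constant radius about $z^b$ on which $r_2\ge c$ and $\iota\ddot r_2\ge c$, and on which $r_j\in J_j$ and $|\dot r_j|\ge c$ for $j\ge3$. Choose a constant $T_2\le T_0/3$ such that trajectories from the concentric half ball remain in $\mathcal B$ for $|t|\le2T_2$.

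Let $\Omega$ consist of the points $z=Z_*(-\tau,z')$, where $T_2<\tau<2T_2$ and $z'$ is a turning state in the half ball with $r_2(z')\in J$. Put $\rho(z)=r_2(z')$. The map $(\tau,z')\mapsto z$ is injective, since $\dot r_2$ is strictly monotone along trajectories in $\mathcal B$. Its Jacobian is bounded below, since the flow crosses the hypersurface $\{\dot r_2=0\}$ with $|\ddot r_2|\ge c$. Finally, $r_2$ can be used as one of the coordinates on this hypersurface. For small $\ell$, these facts give the volume bound.

Fix $z\in\Omega$. For $|t-\tau|\le T_2$, Taylor's formula gives $r_2(t)=\rho(z)+\iota u(t)^2$, where
$$
u(t)=(t-\tau)\Big(\int_0^1(1-x)\,|\ddot r_2(\tau+x(t-\tau))|\,dx\Big)^{1/2}.
$$
The function $u$ is bounded in $C^3$, because $r_2$ is bounded in $C^5$. Also $\dot u=|\dot r_2|/(2|u|)\ge c$. For small $\ell$, the range of $u$ therefore contains $[-2\sqrt\ell,2\sqrt\ell]$.

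Apply Lemma 8 with
$$
W(t)=\vartheta(u(t))\,\dot u(t)\,e_2(t),
$$
extended by zero for $|t-\tau|>T_2$. The term $j=2$ of $\operatorname{Res}$ gives exactly $N^{-1}$ times the integral in (8). For $j\ge3$, the distance $r_j$ stays in $J_j$ and $|\dot r_j|\ge c$. As in Lemma 10, these terms and the friction term are at most $C\|\vartheta\|_{C^2}\mathcal N_\theta$. ∎

*Proof of Theorem 7.* A bounded number of intervals $[r_0-\ell,r_0+\ell]$ cover $I$, so we may fix $r_0$. After reflecting the variable $r$ about $r_0$, we may assume $\iota=-1$. Take $h_0\le\min\{1,\ell/(2s+1)\}$.

*Step 1: the design.* By Lemma 10 and Chernoff's bound, for each $\theta$ at least $cM$ of the $z_m$ lie in $U_1$ and satisfy $E_\theta(z_m)\ge c\mathcal N_\theta$, except with probability $e^{-cM}$. For large $C_0$, a union bound over $\Theta_h$ gives
$$
\mathcal N_\theta^2\le C\mathcal E_M(\theta)\quad\text{for all }\theta\in\Theta_h. \tag{9}
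$$
Next apply Chernoff's bound on a grid of mesh $h/2$. Except with probability $Ch^{-1}e^{-cMh}$, every subinterval of $J$ of length $h$ contains at least $cMh$ of the points $\rho(z_m)$ with $z_m\in\Omega$. For large $C_0$, both events hold with probability at least $1-CM^{-2s-1}$.

*Step 2: Abel inversion.* Let $\vartheta_0$ be smooth, equal to one on $[0,\ell/2]$ and zero on $[\ell,\infty)$. Put $k(x)=x^{-1/2}\vartheta_0(x)\mathbf 1_{x>0}$. Then
$$
\|k(\cdot-y)-k\|_{L^1}\le C|y|^{1/2}. \tag{10}
$$
For $x>0$,
$$
k*k(x)=\int_0^1\frac{\vartheta_0(xy)\,\vartheta_0(x(1-y))}{\sqrt{y(1-y)}}\,dy.
$$
This function is smooth on $(0,\infty)$, equals $\pi$ on $(0,\ell/2]$, and vanishes beyond $2\ell$. So $(k*k)'=\pi\delta_0+k_1$, where $k_1$ is smooth and supported in $[\ell/2,2\ell]$. With $a_0=k*\psi$ and $a_1=k_1*\psi$, we obtain
$$
\pi\psi=(k*a_0)'-a_1. \tag{11}
$$

*Step 3: bounding the transforms.* The values $a_0(\rho)$ and $a_1(\rho)$ are the integrals in (8) with $\vartheta(u)=\vartheta_0(u^2)$ and $\vartheta(u)=|u|k_1(u^2)$. Both test functions are smooth. By (10), $a_0^{(s)}$ is $\frac12$-Hölder with a bounded constant, and so is $a_1^{(s)}$. Lemma 16, (8) and (9) now yield
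$$
\|a_0\|^2_{L^2(J)}+\|a_1\|^2_{L^2(J)}\le C\big(\mathcal E_M(\theta)+h^{2s+1}\big). \tag{12}
$$

*Step 4: recovering $\psi$.* Let $\varpi_h$ now be a one-dimensional mollifier supported in $[-h,h]$, with vanishing moments of orders $1,\dots,s$. On $[r_0-\ell,r_0+\ell]$ we have $|\psi-\varpi_h*\psi|\le Ch^s$, and (11) gives
$$
\pi\,\varpi_h*\psi=(\varpi_h'*k)*a_0-\varpi_h*a_1.
$$
Since $\int\varpi_h'=0$, (10) implies $\|\varpi_h'*k\|_{L^1}\le Ch^{-1/2}$. Only values of $a_0,a_1$ on $J$ enter. Young's inequality and (12) give
$$
h\|\psi\|^2_{L^2(r_0-\ell,r_0+\ell)}\le C\big(\mathcal E_M(\theta)+h^{2s+1}\big).
$$
Since $\psi(r)=r(\phi-\phi_*)(r)$, this and (9) prove the theorem. ∎

### 3.3 Finite sample analysis of errors

It remains to bound $\mathcal E_M(\hat\theta)$. Let $\theta_\circ$ be as in Lemma 5, and put $g_\circ=g_{\theta_\circ}$ and $\delta(p)=\|g_*(p)-g_\circ(p)\|$.

**Approximation error.** For $p=\lambda_*(z)$ we have $g_*(p)=\Pi X_*(\cdot,z)$, while $g_\circ(\lambda_{\theta_\circ}(z))=\Pi X_{\theta_\circ}(\cdot,z)$. Since $g_\circ$ is Lipschitz and $\Lambda$ is bounded, $\delta(p)\le C\|X_*(\cdot,z)-X_{\theta_\circ}(\cdot,z)\|$. Proposition 6, with $b=Ch^s$ and $t'=0$, gives
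$$
\mathbb E\,\delta(p_1)^2\le Ch^{2s+1}. \tag{13}
$$

**Sample error.** The following inequality is proved in Appendix A.

**Lemma 12.** *Let $L\ge L_0$ and $L^{-1/2+\eta}\le h\le1$. For every $\theta\in\Theta_h$, the variable*
$$
S_m(\theta)=\tfrac18\chi(p_m)^2\|g_\theta(p_m)-g_\circ(p_m)\|^2-\Gamma_m(\theta)+\Gamma_m(\theta_\circ)-C\delta(p_m)^2-Ch^{2s+2}
$$
*satisfies $\mathbb E\exp\{cS_m(\theta)/\epsilon^2\}\le1$.*

**Theorem 13.** *Under the conditions of Lemma 12, with $L_0$ large enough,*
$$
\mathbb E\,\mathcal E_M(\hat\theta)\le C\Big(h^{2s+1}+\frac1{MLh}\Big).
$$

*Proof.* By independence, $\mathbb E\sum_{\theta\in\Theta_h}\exp\{c\sum_mS_m(\theta)/\epsilon^2\}\le|\Theta_h|$. Jensen's inequality gives $\mathbb E\sum_mS_m(\hat\theta)\le C\epsilon^2/h$. Since $\hat\theta$ minimizes (4), this and (13) imply
$$
\mathbb E\,\frac1M\sum_m\chi(p_m)^2\|g_{\hat\theta}(p_m)-g_*(p_m)\|^2\le C\Big(h^{2s+1}+\frac1{MLh}\Big).
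$$
If $z_m\in U_1$, then $\chi(p_m)=1$. The path $X_{\hat\theta}(\cdot,\lambda_{\hat\theta}^{-1}p_m)-X_*(\cdot,z_m)$ lies in $\ker\Lambda$, so its sampled values equal $g_{\hat\theta}(p_m)-g_*(p_m)$. Lemma 16 on the time grid gives
$$
E_{\hat\theta}(z_m)^2\le C\|g_{\hat\theta}(p_m)-g_*(p_m)\|^2+CL^{-2s-1}.
$$
Since $L^{-1}\le h$, the theorem follows. ∎

*Proof of Theorem 1(i).* If $L<L_0$ or $C_0h>h_0$, then $h\ge c$ and any fixed element of $\Theta$ satisfies the bounds. Otherwise use (4) with bandwidth $C_0h$. Theorems 7 and 13, together with the boundedness of $\Theta$, give
$$
\mathbb E\big[h\|\hat\phi-\phi_*\|_{L^2(I)}^2+|\hat\alpha-\alpha_*|^2\big]\le C\Big(h^{2s+1}+\frac1{MLh}+M^{-2s-1}\Big)\le Ch^{2s+1}.\qquad∎
$$

### 3.4 Optimality of the rates

Fix $\alpha\in\mathcal A$ and a smooth admissible density $\mu$. Fix a nonzero $\Upsilon\in C_c^\infty(0,1)$ and an integer $\nu\ge1$. For small $h$, $K=\lfloor|I|/h\rfloor$ and $\omega\in\{0,1\}^K$, put

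$$
\Psi_\omega(r)=c_0\sum_{j=1}^K\omega_j\Upsilon\Big(\frac{r-\min I}h-j+1\Big),\qquad
\Phi_\omega=h^{s+\nu+1}\Psi_\omega^{(\nu)},\qquad \phi_\omega(r)=\frac{\Phi_\omega'(r)}r. \tag{14}
$$

For small $c_0$, all $\phi_\omega$ lie in $\mathcal K_{S/2}$, and $|\Phi_\omega|+h|\Phi_\omega'|\le Ch^{s+1}$. By Theorem 17(c), there is a set $\mathcal W$ with $\log|\mathcal W|\ge c/h$ whose kernels are pairwise at least $ch^s$ apart in $L^2(I)$.

Let $\mathbf X_\omega(z)\in\mathbb R^{dNL}$ be the vector of all sampled positions, and put $\mathbf u_\omega=\mathbf X_\omega-\mathbf X_0$. Let $\mathsf n$ be the density of the noise vector. The data from one trajectory have density $\pi_\omega(y)=\int\mathsf n(y-\mathbf X_\omega(z))\mu(z)\,dz$.

*Proof of Theorem 1(ii): the first two terms.* Let $\omega$ be uniform on $\mathcal W$, and reveal the $z_m$ to the estimator. Put $\mathbf C=\mathbb E_{\omega,z}[\mathbf u_\omega\mathbf u_\omega^\top]$. As a reference law, draw $z\sim\mu$ and then $Y$ from the Gaussian law with mean $\mathbf X_0(z)$ and covariance $\sigma^2\mathrm{Id}+\mathbf C$. The formula for the divergence between Gaussians bounds the mutual information between $\omega$ and the data by
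$$
\frac M2\log\det(\mathrm{Id}+\sigma^{-2}\mathbf C).
$$

Put $\mathsf v=Lh^{2s+1}$. Proposition 6 gives $\operatorname{tr}\mathbf C\le C\mathsf v$. It also shows that the increments of $V_\omega-V_0$ have mean square at most $Ch^{2s+1}|t-t'|$. Linear interpolation of $X_\omega-X_0$ on $k$ equal time intervals therefore has mean square error at most $Ch^{2s+1}k^{-3}$ at each time.

The interpolants lie in a space of dimension $dN(k+1)$. So the eigenvalues of $\mathbf C$ beyond that index sum to at most $C\mathsf vk^{-3}$, and the $j$th eigenvalue is at most $C\mathsf vj^{-4}$. The mutual information is thus at most
$$
\frac M2\sum_j\log(1+C\mathsf vj^{-4})\le CM\min\{\mathsf v,\mathsf v^{1/4}\}.
$$
This is at most $\frac14\log|\mathcal W|$ both for $h=c(ML)^{-1/(2s+2)}$ and for $h=c(M^4L)^{-1/(2s+5)}$. Theorem 17(d) gives $\mathcal R\ge ch^s$ in each case. ∎

*Proof of Theorem 1(ii): the third term.* We compare $0$ with $\omega=(1,\dots,1)$, keeping the initial states hidden. Suppose that $h\le L^{-1/2-\eta}$.

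The flow $Z_0$ is smooth, and $|Z_\omega-Z_0|\le Ch^s$. The added force has Lipschitz constant $Ch^{s-1}$. Linearizing along $Z_0$ and using Grönwall's inequality, we get
$$
|\mathbf u_\omega-\mathbf u^{\rm lin}|\le C\sqrt L\,h^{2s-1},\qquad
\mathbf u^{\rm lin}(z)=\sum_{i<j}\int_0^T\mathbf a_{ij}(t,z)\,\Phi_\omega'(r_{ij}(t,z))\,dt.
$$
Here $r_{ij}=|x_i-x_j|$ is evaluated along $Z_0$. The coefficients $\mathbf a_{ij}\in\mathbb R^{dNL}$ may be taken smooth in $z$ and supported where $r_{ij}\ge\frac12\min I$. The vectors $\mathbf a_{ij}$ and $\mathbf X_0$, and their $z$-derivatives of each fixed order, have norm $O(\sqrt L)$.

Write $\pi_\omega-\pi_0=A+B$, where
$$
A(y)=-\int\mathbf u^{\rm lin}(z)\cdot\nabla\mathsf n(y-\mathbf X_0(z))\,\mu(z)\,dz.
$$
The flow is bi-Lipschitz, so $|\nabla_zr_{ij}|\ge c$. Use $\Phi_\omega'=h^{s+\nu+1}\Psi_\omega^{(\nu+1)}$ and integrate by parts $\nu+1$ times along the vector field $\nabla_zr_{ij}/|\nabla_zr_{ij}|^2$. Each resulting term contains at most $\nu+2$ directional derivatives of $\mathsf n$, along vectors of norm $O(\sqrt L)$. A $k$-fold derivative of $\mathsf n$ along unit vectors has $L^1$ norm at most $C_k\sigma^{-k}$ in every dimension. Hence
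$$
\|A\|_{L^1}\le Ch^{s+\nu+1}L^{(\nu+2)/2}\le C(h\sqrt L)^{\nu+2}\le Ch^{4s-2}.
$$
The last step holds for large $\nu$, because $h\sqrt L\le h^{2\eta/(1+2\eta)}$.

Under $\pi_0$, the ratio $B/\pi_0$ is the conditional expectation, given $Y$, of
$$
\exp\Big(\frac{\xi\cdot\mathbf u_\omega}\sigma-\frac{|\mathbf u_\omega|^2}{2\sigma^2}\Big)-1-\frac{\xi\cdot\mathbf u^{\rm lin}}\sigma.
$$
Jensen's inequality and a Gaussian computation give
$$
\int\frac{B^2}{\pi_0}\le\mathbb E_z\Big[e^{|\mathbf u_\omega|^2/\sigma^2}-1-\frac{|\mathbf u_\omega|^2}{\sigma^2}+\frac{|\mathbf u_\omega-\mathbf u^{\rm lin}|^2}{\sigma^2}\Big]\le C(L^2h^{4s}+Lh^{4s-2})\le CLh^{4s-2}.
$$

Pointwise,
$$
(\sqrt{\pi_\omega}-\sqrt{\pi_0})^2\le\min\{|A+B|,(A+B)^2/\pi_0\}\le2|A|+4B^2/\pi_0.
$$
The squared Hellinger distance between the two $M$-fold products is therefore at most $CMLh^{4s-2}$. Take $h=c\min\{L^{-1/2-\eta},(ML)^{-1/(4s-2)}\}$ and apply Theorem 17(e). ∎

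*Proof of Theorem 1(iii).* In this proof constants may depend on $L$. Expand $\pi_\omega/\mathsf n$ in the orthonormal Hermite basis of $L^2(\mathsf n)$. The coefficient with multi-index $\mathbf k$ is $c_{\mathbf k}(\omega)=\mathbb E(\mathbf X_\omega/\sigma)^{\mathbf k}/\sqrt{\mathbf k!}$. We have
$$
\sum_{|\mathbf k|=j}c_{\mathbf k}(\omega)^2\le\frac{C^j}{j!},\qquad \|\pi_\omega-\pi_{\omega'}\|_{L^1}\le\|c(\omega)-c(\omega')\|_{\ell^2}.
$$
The coefficients of degree above $C\log M$ have norm at most $1/(8M)$. The others lie in a bounded set of dimension at most $C(\log M)^{dNL}$. So the densities $\pi_\omega$ are covered by $\exp\{C(\log M)^{dNL+1}\}$ balls in $L^1$ of radius $1/(4M)$.

For $h=c(\log M)^{-(dNL+1)}$, this number is less than $|\mathcal W|$. Two elements of $\mathcal W$ then share a ball, and Theorem 17(e) applies. ∎

**Discussions.**

- The first two lower bounds in Theorem 1(ii) hold even when $\alpha$, $\mu$ and all initial states are known. For $\frac1{2s+1}<\beta<s$, not knowing them costs only a constant factor, and the effective sample size is $ML$.
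- In that range, the error bound for $\hat\alpha$ is of smaller order than the minimax error for $\phi$. This agrees with the experiments of [1], where the friction parameters were easier to learn. We do not claim that the rate for $\hat\alpha$ is optimal.
- The exponents in (i) and (ii) do not depend on $N$ or $d$. The constants do, and we have not tracked them.
- The estimator uses $s$, $S$ and $U$, and it searches a set of size $e^{C/h}$. It establishes the statistical limit but is not an efficient algorithm.

## 4 Examples

### 4.1 Example 1: Milling dynamics with friction force

Take $F=(\alpha_1-\alpha_2|v|^2)v$ as in [2], with $\alpha$ in a compact subset of $\mathbb R\times[0,\infty)$. The functions $v$ and $|v|^2v$ are linearly independent on every ball, so $F$ satisfies Assumption 2. The Morse kernel, smoothed near the origin, lies in $\mathcal K_S$ for large $S$.

Draw all initial positions and velocities independently. Suppose that their densities are bounded, compactly supported, and bounded below on open balls $B^x$ and $B^v$ respectively. Every state with $v_1=v_2$ and $x_1\neq x_2$ is a turning state. So Assumption 3 holds, with suitable $R$ and $p_\pm$, for every compact interval $I\subset(0,\operatorname{diam}B^x)$. The velocity ball may be arbitrarily small.

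For $s=3$ and $M=L$, the minimax rate is $(ML)^{-3/8}$. The two-derivative benchmark is $(ML)^{-3/11}$.

### 4.2 Example 2: Escape dynamics

With exact states, the quality of learning is governed by the distribution of pairwise distances [1, 3]. With noisy positions, visiting a range of distances is not enough to obtain the rate of Theorem 1.

**Proposition 14.** *Fix $\alpha\in\mathcal A$, $\bar\phi\in\mathcal K_{S/2}$ and a law $\mu$ on $B_R$. Suppose that under $(\alpha,\bar\phi)$, almost surely, no pairwise distance $r_{ij}$ starts in $I$, and $|\dot r_{ij}(t)|\ge v_0>0$ whenever $t\le T$ and $r_{ij}(t)\in I$. Then there is $c>0$, depending also on $v_0$, such that every estimator satisfies*
$$
\sup_{\phi\in\mathcal K_S}\big(\mathbb E\|\hat\phi-\phi\|_{L^2(I)}^2\big)^{1/2}\ge c\,(ML)^{-\frac s{2s+5}}.
$$

*Proof.* Use the kernels $\bar\phi+\phi_\omega$ from (14) with $\nu=1$. Apply (5) with $\tilde\theta=(\alpha,\bar\phi)$. The change in position at time $t$ is a finite sum of terms
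$$
h^{s+2}\int_0^ta(t')\,\Psi_\omega''(r_{ij}(t'))\,dt'.
$$
Both $a$ and $1/\dot r_{ij}$ are bounded in $C^2$ on the set where $r_{ij}\in I$. Moreover $a(t)=0$, because $\mathbf b$ has no position component.

Integrate by parts twice. The first boundary term vanishes, since $a(t)=0$ and $r_{ij}(0)\notin I$. The remaining terms contain only $\Psi_\omega$, so positions change by $O(h^{s+2})$. Even with the initial states revealed, the mutual information is at most $CMLh^{2s+4}$. Take $h=c(ML)^{-1/(2s+5)}$ in Theorem 17(d). ∎

The hypothesis holds, for instance, when $F=0$, $\bar\phi=0$, and the particles start close together with well-separated velocities. If $T$ is large, every pair then sweeps through all of $I$.

## 5 Conclusion

We have determined how accurately a second-order swarming model can be learned from noisy positions over a wide range of sampling designs. Turning points reduce the cost of not observing derivatives from two derivatives to one half. The rate $(ML)^{-s/(2s+2)}$ holds between the sharp thresholds $M=L^{1/(2s+1)}$ and $M=L^s$, and polynomial accuracy requires the number of frames to grow. The exact risk for $\beta<\frac1{2s+1}$ and for $\beta>2s-2$ remains open. So does the construction of an efficient method, such as a Gaussian process version of (4), that attains the optimal rate.

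## Appendix A. Detailed proofs for lemmas

*Proof of Lemma 5.* The potentials of $\mathcal K_S$ are bounded in $C^{s+1}[0,R_1]$. By Theorem 17(a), they contain an $h^{s+1}$-net in the supremum norm whose log-cardinality is at most $C/h$.

For each kernel in this net, replace $G_\phi$ by $\varpi_h*G_\phi$. This is the gradient of the radial function $\varpi_h*\Phi(|\cdot|)$, so it comes from a kernel in $\mathcal K_{S\|\varpi\|_{L^1}}$. By the moment conditions, the potential changes by $O(h^{s+1})$. Let $\Theta_h$ be the product of these kernels with an $h^{s+1}$-net of $\mathcal A$. Property (b) follows from the interpolation inequality $h\|f'\|_\infty\le C(\|f\|_\infty+h^{s+1}\|f^{(s+1)}\|_\infty)$.

For $\theta\in\Theta_h$, we have $\|\nabla^j\mathbf f_\theta\|\le C_jh^{1-j}$ on bounded sets for every $j\ge1$. Equivalently, the rescaled field $h^{-1}\mathbf f_\theta(h\,\cdot)$ has bounded derivatives of every positive order. This property passes to the flow by Grönwall's inequality. It then passes to $\lambda_\theta$, $\lambda_\theta^{-1}$ and $g_\theta$ by the chain rule. This proves (a). ∎

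*Proof of Lemma 12.* Drop the index $m$, and write $y=P=p+\epsilon\Sigma^{1/2}\gamma$. By the choice of $q$,
$$
\epsilon/h\le CL^{-\eta},\qquad(\epsilon/h)^{2q}\le CL^{-s-1}\le Ch^{2s+2}. \tag{15}
$$
Define
$$
w=\chi(g_\theta-g_\circ),\qquad w_0=\min\{\|w\|,\epsilon\},\qquad w_1=w_0+\sum_{j=1}^{2q}\epsilon^j\|\nabla^jw\|.
$$

*Step 1: bounds on $w_1$.* By Lemma 5(a), $w$ is Lipschitz and $w_1\le C\epsilon$. Considering the cases $\|w(y)\|\le\epsilon$ and $\|w(y)\|>\epsilon$ separately, we find
$$
\|w(y)\|\le\|w(p)\|+C(1+|\gamma|)w_1(y). \tag{16}
$$
We also claim that
$$
\int w_1^2\le C\,\mathbb Ew_0(p)^2+Ch^{2s+2}. \tag{17}
$$
Cover $\operatorname{supp}\chi$ by a grid of cubes of side $\epsilon$. If $\|w\|\ge\epsilon$ throughout a cube, then $w_1\le Cw_0$ there. Otherwise $\|w\|\le C\epsilon$ on the cube, and so $\|w\|\le Cw_0$.

In the second case, compare $w$ with its Taylor polynomial of degree $2q$. Equivalence of norms on polynomials gives
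$$
\sup_{\rm cube}w_1^2\le C\operatorname*{avg}_{\rm cube}\|w\|^2+C\big(\epsilon^{2q+1}\|\nabla^{2q+1}w\|_\infty\big)^2.
$$
The constant does not depend on $\dim H$, since we may test against unit vectors of $H$. Summing over cubes, and using (15) and the lower bound on the density of $p$, proves (17).

*Step 2: the conditional mean.* Put $\Gamma=\Gamma_m(\theta)-\Gamma_m(\theta_\circ)$. By (3),
$$
\Gamma=\mathcal Df(y)-2\epsilon\langle\mathcal D(\chi w)(y),\Xi\rangle,\qquad f=\|w\|^2-2\langle w,\chi\,(g_*(p)-g_\circ)\rangle,
$$
where $p$ is held fixed when $f$ is differentiated. Since $\|\nabla^{2q}f\|_\infty\le Ch^{-2q}$, Lemma 15 and (15) give
$$
\mathbb E[\Gamma\mid p]\ge f(p)-Ch^{2s+2}\ge\tfrac12\|w(p)\|^2-2\delta(p)^2-Ch^{2s+2}. \tag{18}
$$

*Step 3: the fluctuations.* Apply the Leibniz rule to $\epsilon^j\nabla^jf$ for $1\le j<2q$. Every term is $O(\epsilon(\|w\|+w_1))$, except the part of the inner product in which all derivatives fall on $w$. That term is at most
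$$
Cw_1(y)\|g_*(p)-g_\circ(y)\|\le Cw_1(y)\big(\delta(p)+\epsilon|\gamma|\big).
$$
With (16) and $w_1\le C\epsilon$, this yields
$$
|\nabla\mathcal Df(y)|+\|\mathcal D(\chi w)(y)\|\le C\mathsf B,\qquad \mathsf B:=\|w(p)\|+\delta(p)+(1+|\gamma|)w_1(y).
$$
Let $\kappa\in(0,1)$; the constants below do not depend on it. Integrate out $\Xi$, apply the Cauchy–Schwarz inequality, and use Theorem 17(b) in the variable $\gamma$. We obtain
$$
\mathbb E\Big[\exp\Big\{\frac\kappa{\epsilon^2}\big(\mathbb E[\Gamma\mid p]-\Gamma\big)\Big\}\,\Big|\,p\Big]\le\mathbb E_\gamma\exp\Big\{\frac{C\kappa^2}{\epsilon^2}\mathsf B^2\Big\}.
$$
For the last term of $\mathsf B$, use $e^x\le1+xe^x$, the bound $w_1\le C\epsilon$, and the upper bound on the density of $p$. For small $\kappa$,
$$
\mathbb E\exp\Big\{\frac{C\kappa^2}{\epsilon^2}(1+|\gamma|^2)w_1(y)^2\Big\}
\le1+\frac{C\kappa^2}{\epsilon^2}\,\mathbb E\big[(1+|\gamma|^2)e^{C\kappa^2(1+|\gamma|^2)}\big]\int w_1^2
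\le\exp\Big\{\frac{C\kappa^2}{\epsilon^2}\int w_1^2\Big\}.
$$
Combining these bounds with (17) and (18) gives
$$
\mathbb E\exp\Big\{\frac\kappa{\epsilon^2}\Big[(\tfrac12-C\kappa)\|w(p)\|^2-C\kappa\,\mathbb Ew_0(p)^2-\Gamma-C\delta(p)^2-Ch^{2s+2}\Big]\Big\}\le1. \tag{19}
$$

*Step 4: conclusion.* We have $w_0\le\epsilon$, $w_0\le\|w\|$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore
$$
\mathbb E\exp\Big\{\frac\kappa{\epsilon^2}\Big[\tfrac18\mathbb Ew_0(p)^2-\tfrac14\|w(p)\|^2\Big]\Big\}\le1. \tag{20}
$$
Fix $\kappa$ with $C\kappa\le\frac18$. The Cauchy–Schwarz inequality applied to (19) and (20) proves the lemma, with $c=\kappa/2$. ∎

## Appendix B. Auxiliary lemmas and theorems

**Lemma 15.** *For $f\in C_c^\infty(\mathbb R^{2dN})$ and fixed $p$,*
$$
|\mathbb E\,\mathcal Df(p+\epsilon\Sigma^{1/2}\gamma)-f(p)|\le C\epsilon^{2q}\|\nabla^{2q}f\|_\infty.
$$

*Proof.* Let $A=\frac{\epsilon^2}2\operatorname{tr}(\Sigma\nabla^2)$. The expectation equals $e^A\mathcal Df(p)$, and $e^{\tau A}$ is a contraction in the supremum norm. Integrate the following identity over $0\le\tau\le1$:
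$$
\frac d{d\tau}\,e^{\tau A}\sum_{j<q}\frac{(-\tau A)^j}{j!}f=\frac{(-\tau)^{q-1}}{(q-1)!}\,e^{\tau A}A^qf.\qquad∎
$$

**Lemma 16.** *Let $J$ be an interval with $(2s+1)h\le|J|\le C$, and let $n\ge1$. Suppose that every subinterval of length $h$ contains at least $cnh$ members of a finite family of points $y_i\in J$. If $a^{(s)}$ is $\frac12$-Hölder with a bounded constant, then*
$$
\|a\|_{L^2(J)}^2\le C\Big(\frac1n\sum_i|a(y_i)|^2+h^{2s+1}\Big).
$$

*Proof.* Cover $J$, with overlap at most two, by subintervals of length $(2s+1)h$. Divide each into cells of length $h$. In every other cell, choose the point $y_i$ at which $|a|$ is smallest. This gives $s+1$ nodes separated by at least $h$.

On the subinterval, $a$ is within $Ch^{s+1/2}$ of a polynomial of degree $s$. By Lagrange interpolation, $\sup|a|\le C\max_{\rm nodes}|a|+Ch^{s+1/2}$ there. At each node, $|a|^2$ is at most $(cnh)^{-1}$ times the sum of $|a(y_i)|^2$ over its cell. Square, integrate and sum. ∎

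**Theorem 17 (Standard results).**

(a) *(Kolmogorov–Tikhomirov [21].)* For $0<\delta\le1$, a bounded subset of $C^k[0,R_1]$ contains a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-1/k}$.

(b) *(Maurey–Pisier [22].)* If $\gamma$ is a standard Gaussian vector and $f$ is smooth and Lipschitz, then $\mathbb Ee^{f(\gamma)-\mathbb Ef(\gamma)}\le\mathbb Ee^{\pi^2|\nabla f(\gamma)|^2/8}$.

(c) *(Varshamov–Gilbert [23].)* For $K\ge8$, the cube $\{0,1\}^K$ contains at least $2^{K/8}$ points with pairwise Hamming distance at least $K/8$.

(d) *(Fano [23].)* Let $|\mathcal W|\ge16$ parameters be pairwise at least $2\delta$ apart, with data laws $\mathbb P_\omega$. For uniform $\omega$, the mutual information is at most the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)$, for any law $\mathbb Q$. If it is at most $\frac14\log|\mathcal W|$, then every estimator has maximal mean squared error at least $\delta^2/2$.

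(e) *(Le Cam [23].)* Suppose two parameters are at least $2\delta$ apart, and their data laws have total variation distance at most $\frac12$. Then every estimator has maximal mean squared error at least $\delta^2/4$. Total variation is at most the Hellinger distance $\|\sqrt\pi-\sqrt{\pi'}\|_{L^2}$. Both total variation and the squared Hellinger distance are subadditive over products.

## References

[1] J. Feng, C. Kulick, Y. Ren, S. Tang. Learning particle swarming models from data with Gaussian processes. arXiv:2106.02735.

[2] M. R. D'Orsogna, Y.-L. Chuang, A. L. Bertozzi, L. S. Chayes. Self-propelled particles with soft-core interactions: patterns, stability, and collapse. *Phys. Rev. Lett.* 96, 2006.

[3] F. Lu, M. Zhong, S. Tang, M. Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. *Proc. Natl. Acad. Sci. USA* 116, 2019.

[4] F. Lu, M. Maggioni, S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. *J. Mach. Learn. Res.* 22, 2021.

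[5] J. Miller, S. Tang, M. Zhong, M. Maggioni. Learning theory for inferring interaction kernels in second-order interacting agent systems. arXiv:2010.03729.

[6] X. Wang, I. Seroussi, F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.

[7] D. A. Messenger, D. M. Bortz. Learning mean-field equations from particle data using WSINDy. *Physica D* 439, 2022.

[8] D. Inoue, D. Kalise. Mesh-free weak-form regression for learning interaction kernels from particle trajectories. arXiv:2611.18455.

[9] C. Schötz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989.

[10] C. Schötz, M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

[11] H. Henneuse. Pointwise minimax vector field reconstruction from noisy ODE. arXiv:2503.08355.

[12] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

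[13] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[14] J. Fan, Y. K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1993.

[15] L. D. Landau, E. M. Lifshitz. *Mechanics*, 3rd ed. Pergamon, 1976.

[16] F. Golse, P.-L. Lions, B. Perthame, R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76, 1988.

[17] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.

[18] T. Nakamura. Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77, 1990.

[19] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[20] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.

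[21] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.
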